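\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\def\bbC{\mathbb{C}}
\def\bbE{\mathbb{E}}
\def\bbF{\mathbb{F}}
\def\bbM{\mathbb{M}}
\def\bbR{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\cW{\mathcal{W}}
\def\fk{\mathfrak{k}}
\def\scrH{\mathscr{H}}
\def\HH{\mathrm{H}}
\def\T{\mathrm{T}}
\newcommand\STM[2]{{\rm St}(#1,#2)}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\BDiag}{BDiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Stationarity for All Data and Linear Rates for Generic Data\\ in the Gauss-Seidel NPDo Approach to\\ Principal Joint SVD-type Block Diagonalization}
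\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the NPDo iteration with Gauss-Seidel-type updating that Li, Wang, and Yang proposed for block-diagonalizing $N$ matrices of size $n_1\times n_2$. Their theorem gives stationarity under a rank condition, gives convergence under further rank and isolatedness conditions, and gives no rate. We prove that, for all data and all starting points, every accumulation point is stationary and the computed diagonal blocks converge. For data outside an algebraic hypersurface, whatever the dimensions and block sizes, the objective, the KKT residual, the diagonal blocks, and the resulting matrix approximations converge linearly from every starting point. So do the iterates, unless the limiting blocks are rank deficient, in which case no accumulation point is a local maximizer. If the data are complex and $N\ge n_1+n_2-1$, the iterates converge linearly to a local maximizer for almost all data and starting points. The main tool is a generic error bound for compact group actions that holds at all critical points, including rank deficient and non-isolated ones.

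\bigskip\noindent
{\bf Keywords:} joint SVD, block diagonalization, NPDo, linear convergence, error bound, orbit type

\smallskip\noindent
{\bf Mathematics Subject Classification} 57S15; 65F30; 65K05; 90C26
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Principal joint SVD-type block diagonalization looks for two orthonormal matrices that move as much as possible of the mass of several given matrices into prescribed diagonal blocks. Let $\bbF$ be $\bbR$ or $\bbC$, let $B_1,\dots,B_N\in\bbF^{n_1\times n_2}$, and fix block sizes $k_1,\dots,k_t\ge1$ with sum $k\le\min\{n_1,n_2\}$. Write $\BDiag(A)$ for the corresponding block-diagonal part of a $k\times k$ matrix $A$, and let $\STM kn=\{U\in\bbF^{n\times k}:U^{\HH}U=I_k\}$. The problem is
\begin{equation}\label{eq:opt}
\max_{(U,V)\in\bbM}\Big\{f(U,V):=\sum_{\ell=1}^N\|\BDiag(U^{\HH}B_\ell V)\|^2\Big\},
\qquad \bbM:=\STM k{n_1}\times\STM k{n_2},
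\end{equation}
where $\|\cdot\|$ is the Frobenius norm.

Li, Wang, and Yang \cite{lwy} solve \eqref{eq:opt} by the NPDo approach (nonlinear polar decomposition with orthonormal polar factor dependency). With Gauss-Seidel-type updating, it replaces $U$ and $V$ in turn by orthonormal polar factors of the partial gradients $\scrH_1$ and $\scrH_2$ of $f$. For $1\times1$ blocks the scheme goes back to \cite{copp}. Their main result \cite[Theorem~4.1]{lwy} says that the objective increases and that certain weighted residuals are summable. It also says that an accumulation point satisfies the KKT condition if $\scrH_1$ has rank $k$ there, and that the whole sequence converges if the point is moreover isolated and $\scrH_2$ has rank $k$ there. These hypotheses concern a limit that is not known in advance, and no rate is given.

We improve this theorem without changing the algorithm. Polar factors that are not unique may be chosen arbitrarily.
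\begin{itemize}
\item For all data, every accumulation point satisfies the KKT condition and the diagonal blocks converge (Theorem~\ref{thm:all}).
\item For generic data, with no restriction on $n_1,n_2,N$ or the block sizes, the objective, the KKT residual, the diagonal blocks, and the approximations of the $B_\ell$ converge linearly from every starting point. The same holds for $U$ and $V$ in all directions on which the limiting blocks act. The number of iterates with residual above $\epsilon$ is $O(\log(1/\epsilon))$, uniformly in the starting point (Theorem~\ref{thm:generic}).
\item If $\bbF=\bbC$ and $N\ge n_1+n_2-1$, then for almost all data and starting points the iterates converge to a local maximizer (Theorem~\ref{thm:ae}).
\end{itemize}
The second item is the main result. It cannot be extended to all columns of $U$ and $V$ (Example~\ref{eg:inactive}).

Two lines of earlier work are close to ours. Li and Zhang \cite{lizh} treat polar iterations on products of Stiefel manifolds, including the cases $t=k$ and $t=1$ of \eqref{eq:opt}. They prove convergence by the \L ojasiewicz inequality, under a lower bound on singular values or after a shift, and they obtain a linear rate when the limit is assumed nondegenerate. The recent analysis of the Tucker case in \cite{lwy:tucker} also uses rank conditions. Hu and Ye \cite{huye23,huye25,yehu} prove generic linear convergence for approximating real tensors by orthogonal or partially orthogonal rank-one terms, which includes the real case of \eqref{eq:opt} with $1\times1$ blocks. Their algorithms add proximal corrections and discard small terms. The idea of obtaining a generic rate from the Morse property of distance functions is theirs.

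The difficulty here is that the unmodified iteration discards nothing, and generic data do have rank deficient KKT points and non-isolated ones (section~\ref{sec:egs}). We therefore prove an error bound that is valid at these points too. It is obtained by sorting the approximations according to their symmetry groups. Symmetry is used in a different way in \cite{joou}, to compute \L ojasiewicz exponents of invariant functions.

Section~\ref{sec:group} proves the error bound for a general compact group, and section~\ref{sec:pjbsvd} applies it to \eqref{eq:opt}. Section~\ref{sec:cvg} contains the convergence analysis. Examples follow in section~\ref{sec:egs} and concluding remarks in section~\ref{sec:concl}.

{\bf Notation.}
Matrices and tuples of matrices carry the real inner product $\ip XY=\Re\sum_\ell\tr(Y_\ell^{\HH}X_\ell)$ and its norm $\|\cdot\|$. The spectral and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_{\tr}$. We write $A\succeq0$ ($A\succ0$) for a Hermitian positive semidefinite (definite) matrix, and $\Proj_{\cW}$ for the orthogonal projector onto a subspace $\cW$. A null set is a set of Lebesgue measure zero.

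\section{Projection onto a Rotating Subspace}\label{sec:group}
Let a compact Lie group $\cK$ act orthogonally on a Euclidean space $\bbE$. Its Lie algebra $\fk$, on which we fix a norm, acts by skew-adjoint maps. For a subgroup $L$, let $\bbE^L$ be the subspace of vectors fixed by $L$. Fix a closed subgroup $\Gamma$ and put $\cC=\bbE^\Gamma$. Given $B\in\bbE$, define for $\gamma\in\cK$
$$
X(\gamma)=\Proj_{\gamma\cC}B,\qquad \varphi(\gamma)=\|X(\gamma)\|^2 .
$$
For $\xi\in\fk$ we have $\varphi(e^{\lambda\xi}\gamma)=\|\Proj_{\gamma\cC}e^{-\lambda\xi}B\|^2$. Its derivative at $\lambda=0$ is $2\ip B{\xi X(\gamma)}$. Since $\ip X{\xi X}=0$, the critical points of $\varphi$ are the zeros of
$$
r(\gamma):=\max_{\|\xi\|\le1}\big|\ip{B-X(\gamma)}{\xi X(\gamma)}\big| .
$$

Let $\cK_Y$ be the stabilizer of $Y\in\bbE$, with Lie algebra $\fk_Y=\{\xi:\xi Y=0\}$. Because $\gamma\cC$ is the fixed space of $\gamma\Gamma\gamma^{-1}$,
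\begin{equation}\label{eq:fix}
Y\in\gamma\cC\quad\Longrightarrow\quad\gamma\Gamma\gamma^{-1}\subseteq\cK_Y\quad\Longrightarrow\quad\bbE^{\cK_Y}\subseteq\gamma\cC .
\end{equation}
A {\em stratum\/} is the set of all points whose stabilizers lie in one conjugacy class. We use the following standard facts about orthogonal representations of compact Lie groups \cite[Chapter~2]{duko}. There are finitely many strata. Each stratum $S$ is an invariant embedded submanifold, and
\begin{equation}\label{eq:tangent}
T_YS=\fk Y+\bbE^{\cK_Y}\qquad\mbox{for $Y\in S$}.
\end{equation}
The map $\xi\mapsto\xi Y$ has constant rank for $Y\in S$, so $\fk_Y$ varies continuously along $S$.

Let $\cN_Y=(T_YS)^\perp$. It is invariant under $\cK_Y$. We call $Y$ a {\em foot\/} of $B$ if $B-Y\in\cN_Y$. By \eqref{eq:fix} and \eqref{eq:tangent},
\begin{equation}\label{eq:foot}
\mbox{$X(\gamma)$ is a foot of $B$ whenever $\gamma$ is critical.}
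\end{equation}
The normal bundle $\cN S=\{(Y,R):Y\in S,\ R\in\cN_Y\}$ has the same dimension as $\bbE$. Let $\pi(Y,R)=Y+R$. Fubini's theorem and the smoothness of $\pi$ give the principle
\begin{equation}\label{eq:fubini}
\mbox{a Borel subset of $\cN S$ that is null in every fiber has a null image under $\pi$.}
\end{equation}

\begin{lemma}\label{lm:generic}
For $B$ outside a null set, every foot $Y$ of $B$ has these properties.
\begin{enumerate}[{\rm (a)}]
\item $Y$ is a nondegenerate critical point of $\|B-\cdot\|^2$ on its stratum.
\item If $X(\gamma)=Y$ and $0\ne Z\in\cN_Y\cap\gamma\cC$, then $\ip{B-Y}{\xi Z}\ne0$ for some $\xi\in\fk_Y$.
\item No other foot has the same distance from $B$ as $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) holds when $B$ is a regular value of $\pi$ on every $\cN S$ \cite[\S6]{milnor}. By Sard's theorem, almost every $B$ is such a value.

For item (b), fix $Y$. We first show that the subspaces $\gamma\cC$ containing $Y$ form finitely many $\cK_Y$-orbits. Let $L$ be the subgroup of $\cK_Y$ that fixes such a subspace pointwise. It contains $\gamma\Gamma\gamma^{-1}$ by \eqref{eq:fix}, so $\gamma\cC=\bbE^L$. Now $L$ is the stabilizer in $\cK_Y$ of a basis of $\gamma\cC$, viewed as a point of a direct sum of $\dim\cC$ copies of $\bbE$. Such stabilizers form finitely many conjugacy classes, which proves the assertion.

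Take a representative $\cC'$ of one of these orbits, put $\cW=\cN_Y\cap\cC'$, and define
$$
\psi:\cK_Y\times\cN_Y\to\cW,\qquad\psi(\sigma,R)=\Proj_{\cW}(\sigma^{-1}R).
$$
This map is linear and onto in $R$, so it is a submersion. By the parametric transversality theorem \cite[Chapter~2]{gupo}, $0$ is a regular value of $\psi(\cdot,R)$ for almost every $R\in\cN_Y$. Take such an $R$, and suppose that $\gamma\cC=\sigma\cC'$ and $R\perp\gamma\cC$. Then $\psi(\sigma,R)=0$, and so $\xi\mapsto\Proj_{\cW}(\sigma^{-1}\xi R)$ maps $\fk_Y$ onto $\cW$. For each nonzero $Z\in\sigma\cW=\cN_Y\cap\gamma\cC$, some $\xi\in\fk_Y$ therefore has $\ip R{\xi Z}=-\ip{\xi R}Z\ne0$.

Thus the pairs $(Y,R)\in\cN S$ for which (b) fails with $B=Y+R$ form a set that is null in every fiber. This set is closed in $\cN S$, because $\gamma$ and $Z/\|Z\|$ range over compact sets and $\cN_Y$, $\fk_Y$ vary continuously. Now apply \eqref{eq:fubini}.

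For item (c), cover the regular points of the maps $\pi$ by countably many open sets on which $\pi$ is a diffeomorphism. The inverses give smooth maps $B\mapsto Y_a(B)$ that account for all feet of every regular value. Since $B-Y_a(B)$ is normal to the stratum, the gradient of $\|B-Y_a(B)\|^2$ is $2(B-Y_a(B))$. Hence $\|B-Y_a\|^2-\|B-Y_b\|^2$ has a nonzero gradient where $Y_a\ne Y_b$, and its zeros there form a null set.
\end{proof}

\begin{theorem}\label{thm:group}
Let $B$ lie outside the null set of Lemma~\ref{lm:generic}.
\begin{enumerate}[{\rm (a)}]
\item For every critical point $\gamma_*$ there is a constant $C$ such that, for $\gamma$ near $\gamma_*$,
$$
\|X(\gamma)-X(\gamma_*)\|\le Cr(\gamma),\qquad|\varphi(\gamma)-\varphi(\gamma_*)|\le Cr(\gamma)^2 .
$$
\item $X$ takes finitely many values at critical points, and these values have distinct norms.
\item If $\gamma$ is critical and $\cN_{X(\gamma)}\cap\gamma\cC\ne\{0\}$, then $\gamma$ is not a local maximizer of $\varphi$.
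\end{enumerate}
\end{theorem}

\begin{proof}
Let $X_*=X(\gamma_*)$, and let $S$ be its stratum. For $\gamma$ near $\gamma_*$, the point $X=X(\gamma)$ has a unique nearest point $Y$ in $S$, and $Y\to X_*$ as $\gamma\to\gamma_*$. The group $\gamma\Gamma\gamma^{-1}$ fixes $X$ and preserves $S$. By uniqueness it fixes $Y$, that is, $Y\in\gamma\cC$. We obtain
\begin{equation}\label{eq:split}
B=Y+Z+R,\qquad Z:=X-Y\in\cN_Y\cap\gamma\cC,\qquad R:=B-X\perp\gamma\cC .
\end{equation}

We claim that $\|Z\|=O(r(\gamma))$. If not, there is a sequence $\gamma_m\to\gamma_*$ with $Z_m\ne0$ and $r(\gamma_m)/\|Z_m\|\to0$, along which $Z_m/\|Z_m\|$ tends to a unit vector $Z_*\in\cN_{X_*}\cap\gamma_*\cC$. By \eqref{eq:foot} and Lemma~\ref{lm:generic}(b), some $\xi_*\in\fk_{X_*}$ has $\ip{B-X_*}{\xi_*Z_*}\ne0$. Choose $\xi_m\in\fk_{Y_m}$ with $\xi_m\to\xi_*$. Since $\xi_mY_m=0$,
$$
|\ip{R_m}{\xi_mZ_m}|=|\ip{R_m}{\xi_mX_m}|\le\|\xi_m\|\,r(\gamma_m).
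$$
Dividing by $\|Z_m\|$ and passing to the limit gives a contradiction.

Next take a unit vector $W\in T_YS$, and write its orthogonal projection onto $\fk Y$ as $\xi Y$. We can keep $\xi$ bounded for $Y$ near $X_*$, because $\xi\mapsto\xi Y$ has constant rank on $S$. The projector onto $\fk Y$ commutes with $\cK_Y$, so \eqref{eq:tangent} and \eqref{eq:fix} give $W-\xi Y\in\bbE^{\cK_Y}\subseteq\gamma\cC$. By \eqref{eq:split} and the claim,
$$
\ip{B-Y}W=\ip RW=\ip R{\xi Y}=\ip R{\xi X}-\ip R{\xi Z}=O(r(\gamma)).
$$
So the gradient of $\|B-\cdot\|^2$ on $S$ is $O(r(\gamma))$ at $Y$. As $X_*$ is a nondegenerate critical point of this function,
$$
\|Y-X_*\|=O(r(\gamma)),\qquad\|B-Y\|^2-\|B-X_*\|^2=O(r(\gamma)^2).
$$
Item (a) now follows from $X=Y+Z$ and
$$
\varphi(\gamma)=\|B\|^2-\|R\|^2=\|B\|^2-\|B-Y\|^2+\|Z\|^2 .
$$

By item (a), $X$ is locally constant on the critical set, which is compact. It therefore takes finitely many values there. These are feet of $B$ and satisfy $\|X\|^2=\|B\|^2-\|B-X\|^2$, so Lemma~\ref{lm:generic}(c) gives item (b).

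For item (c), write $X=X(\gamma)$ and $R=B-X$. Lemma~\ref{lm:generic}(b) gives $\xi\in\fk_X$ with $\Proj_{\gamma\cC}(\xi R)\ne0$. Since $e^{\lambda\xi}X=X$, we have $\ip X{e^{-\lambda\xi}R}=\ip XR=0$. Hence
$$
\varphi(e^{\lambda\xi}\gamma)=\|X+\Proj_{\gamma\cC}e^{-\lambda\xi}R\|^2
=\varphi(\gamma)+\lambda^2\|\Proj_{\gamma\cC}(\xi R)\|^2+O(\lambda^3).\qedhere
$$
\end{proof}

\section{Principal Joint SVD-type Block Diagonalization}\label{sec:pjbsvd}
\subsection{The NPDo iteration}
From now on $\bbE=(\bbF^{n_1\times n_2})^N$ and $B=(B_1,\dots,B_N)$. For $P=(U,V)\in\bbM$, define the {\em diagonal blocks\/} $G(P)=(G_\ell)_\ell$ and the {\em approximation\/} $X(P)=(X_\ell)_\ell$ by
$$
G_\ell=\BDiag(U^{\HH}B_\ell V),\qquad X_\ell=UG_\ell V^{\HH}.
$$
Then $f(P)=\|G(P)\|^2=\|X(P)\|^2$. We denote the block columns of $U,V$ by $U_i,V_i$, so that the $i$th block of $G_\ell$ is $G_{i\ell}=U_i^{\HH}B_\ell V_i$. The partial Euclidean gradients of $f$ are
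\begin{equation}\label{eq:H}
\scrH_1(P)=2\sum_\ell B_\ell VG_\ell^{\HH},\qquad\scrH_2(P)=2\sum_\ell B_\ell^{\HH}UG_\ell .
\end{equation}
We also need the block-diagonal matrices
$$
D_1(P)=\sum_\ell G_\ell G_\ell^{\HH},\qquad D_2(P)=\sum_\ell G_\ell^{\HH}G_\ell .
$$
We call $P$ {\em deficient\/} if $D_1$ or $D_2$ is singular. For $1\times1$ blocks, this means that some diagonal entry vanishes in all the $G_\ell$.

A pair $P$ is a {\em KKT point\/} if
\begin{equation}\label{eq:KKT}
\scrH_1(P)=U\Lambda_1,\qquad\scrH_2(P)=V\Lambda_2
\end{equation}
with Hermitian $\Lambda_1,\Lambda_2$. It is an {\em NPDo point\/} if in addition $\Lambda_1,\Lambda_2\succeq0$, which is the form of the KKT condition sought in \cite{lwy}. Define
$$
\rho(P)^2=\min_{\Lambda_1,\Lambda_2\ \rm Hermitian}\Big\{\|\scrH_1(P)-U\Lambda_1\|^2+\|\scrH_2(P)-V\Lambda_2\|^2\Big\},
$$
and define $\rho_+(P)$ in the same way with $\Lambda_1,\Lambda_2\succeq0$. Both are continuous, $\rho\le\rho_+$, and $\rho$ is the norm of the Riemannian gradient of $f$ on $\bbM$.

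The algorithm under study is \cite[Algorithm~3.1]{lwy} with Gauss-Seidel-type updating:
\begin{equation}\label{eq:alg}
\framebox{\parbox{12.5cm}{
Given $P^{(0)}=(U^{(0)},V^{(0)})\in\bbM$, for $j=0,1,\dots$:\\
1. take an orthonormal polar factor $U^{(j+1)}$ of $\scrH_1(U^{(j)},V^{(j)})$;\\
2. take an orthonormal polar factor $V^{(j+1)}$ of $\scrH_2(U^{(j+1)},V^{(j)})$.}}
\end{equation}
A {\em run\/} is any sequence produced in this way. We write $P^{(j)}=(U^{(j)},V^{(j)})$ and $P^{(j+1/2)}=(U^{(j+1)},V^{(j)})$. Put
$$
\beta=\sum_\ell\|B_\ell\|_2^2,\qquad\kappa=4\beta\sqrt k,
$$
and note that $0\le f\le k\beta$ on $\bbM$.

The next lemma keeps both terms in the gain of a half-step. The first controls the residual before the step, and the second controls it after the step.

\begin{lemma}\label{lm:half}
Let $(U,V)\in\bbM$, let $\scrH_1(U,V)=\widehat U\Lambda$ be a polar decomposition, and put $\Delta=f(\widehat U,V)-f(U,V)$. Then
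\begin{gather}
\Delta=\tfrac12\|(\widehat U-U)\Lambda^{1/2}\|^2+\|G(\widehat U,V)-G(U,V)\|^2,\label{eq:gain}\\
\|\scrH_1(U,V)-U\Lambda\|^2\le\kappa\Delta,\qquad\|\scrH_1(\widehat U,V)-\widehat U\Lambda\|^2\le\kappa\Delta.\label{eq:both}
\end{gather}
The same holds for an update of $V$.
\end{lemma}

\begin{proof}
The map $A_V:U\mapsto G(U,V)$ is real-linear on $\bbF^{n_1\times k}$, with operator norm at most $\sqrt\beta$. We have $f=\|A_VU\|^2$ and $\scrH_1=2A_V^*A_VU$, so $\|\Lambda\|_2\le\|\scrH_1\|\le2\beta\sqrt k$. Expanding the square gives
$$
\Delta=\ip{\widehat U\Lambda}{\widehat U-U}+\|A_V(\widehat U-U)\|^2 .
$$
The first term is $\tr\Lambda-\Re\tr(U^{\HH}\widehat U\Lambda)=\frac12\|(\widehat U-U)\Lambda^{1/2}\|^2$, which proves \eqref{eq:gain}. The two residuals in \eqref{eq:both} are $(\widehat U-U)\Lambda$ and $2A_V^*A_V(\widehat U-U)$. Their squared norms are at most $2\|\Lambda\|_2\Delta$ and $4\beta\Delta$, respectively.
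\end{proof}

\subsection{KKT points of generic data}
\begin{theorem}\label{thm:landscape}
For every choice of $\bbF,n_1,n_2,N,k_1,\dots,k_t$ there is a nonzero real polynomial $p$ on $\bbE$ such that, whenever $p(B)\ne0$:
\begin{enumerate}[{\rm (a)}]
\item The KKT points have finitely many approximations $X^{[1]},\dots,X^{[m]}$, and the values $c_a=\|X^{[a]}\|^2$ are distinct. There is a constant $C_0>0$ such that every $P\in\bbM$ admits an index $a$ with
\begin{equation}\label{eq:EB}
\|X(P)-X^{[a]}\|\le C_0\,\rho(P),\qquad|f(P)-c_a|\le C_0\,\rho(P)^2 .
\end{equation}
\item At every KKT point, $\rank\scrH_i=\rank D_i$ for $i=1,2$.
\item No deficient pair is a local maximizer.
\item If $N\ge n_1+n_2-1$, there are no nonzero vectors $w,v$ with $w^{\HH}B_\ell v=0$ for all $\ell$. In particular, no pair is deficient.
\end{enumerate}
\end{theorem}

\noindent We call $B$ {\em generic\/} if $B\ne0$ and $p(B)\ne0$.

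\begin{proof}
Let $\cK$ be the product of the unitary groups (orthogonal groups if $\bbF=\bbR$) of orders $n_1$ and $n_2$. It acts on $\bbE$ by $(Q_1,Q_2)Y=(Q_1Y_\ell Q_2^{\HH})_\ell$. Let $\Gamma$ consist of the pairs
$$
\big(\diag(\varepsilon_1I_{k_1},\dots,\varepsilon_tI_{k_t},\varepsilon'I_{n_1-k}),\
\diag(\varepsilon_1I_{k_1},\dots,\varepsilon_tI_{k_t},\varepsilon''I_{n_2-k})\big)
$$
with independent signs $\varepsilon_i,\varepsilon',\varepsilon''$. Then $\cC=\bbE^\Gamma$ consists of the tuples supported on the $t$ diagonal blocks.

If $U,V$ are the first $k$ columns of the two components of $\gamma$, then $X(\gamma)=X(P)$ and $\varphi(\gamma)=f(P)$. Every $P\in\bbM$ arises in this way. For $\xi=(\Omega_1,\Omega_2)\in\fk$, the curve $e^{\lambda\xi}\gamma$ moves $P$ with velocity $(\Omega_1U,\Omega_2V)$, and these velocities fill the tangent space of $\bbM$. So $\gamma$ is critical exactly when $P$ is a KKT point. With the Frobenius norm on $\fk$ we also have $2r(\gamma)\le\rho(P)$. We first prove each item for almost every $B$.

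Item (a) follows from Theorem~\ref{thm:group}(a,b). Indeed, finitely many of the neighborhoods in that theorem cover the critical set. Outside their union, $r$ is bounded away from $0$ and the left sides of \eqref{eq:EB} are bounded.

For item (b), observe from \eqref{eq:H} that
\begin{equation}\label{eq:ranks}
\scrH_1U^{\HH}=2\sum_\ell B_\ell X_\ell^{\HH},\qquad UD_1U^{\HH}=\sum_\ell X_\ell X_\ell^{\HH}.
\end{equation}
Fix $Y\in\bbE$. For $R\in\cN_Y$, the rank of $\sum_\ell(Y_\ell+R_\ell)Y_\ell^{\HH}$ is at most $\rank[Y_1,\dots,Y_N]=\rank\sum_\ell Y_\ell Y_\ell^{\HH}$, with equality at $R=0$. Some minor of that order is therefore a nonzero polynomial in $R$, and equality holds for almost every $R\in\cN_Y$. By \eqref{eq:fubini}, for almost every $B$ equality holds at every foot $Y$ with $R=B-Y$. Now \eqref{eq:foot} and \eqref{eq:ranks} give $\rank\scrH_1=\rank D_1$. The case $i=2$ is symmetric.

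For item (c), let $P$ be a KKT point with, say, $D_1$ singular. Then for some $i$ the $k_i\times Nk_i$ matrix $[G_{i1},\dots,G_{iN}]$ has rank less than $k_i$. So there are a unit vector $a$ and vectors $b_\ell$, not all zero, such that $a^{\HH}G_{i\ell}=0$ for all $\ell$ and $\sum_\ell G_{i\ell}b_\ell=0$. Put $w=U_ia$ and $Z_\ell=w(V_ib_\ell)^{\HH}$. Then $0\ne Z\in\gamma\cC$, and
$$
w^{\HH}X_\ell=0,\qquad Z_\ell^{\HH}X_\ell=0,\qquad\sum_\ell X_\ell Z_\ell^{\HH}=0 .
$$
Since $\xi X=(\Omega_1X_\ell-X_\ell\Omega_2)_\ell$, the last two relations give $Z\perp\fk X$. The element $(I-2ww^{\HH},I)$ of $\cK$ fixes $X$ and sends $Z$ to $-Z$, so $Z\perp\bbE^{\cK_X}$. Thus $Z\in\cN_X$ by \eqref{eq:tangent}, and Theorem~\ref{thm:group}(c) applies.

For item (d), the lines spanned by $w$ and $v$ depend on $n_1+n_2-2$ parameters over $\bbF$, while $w^{\HH}B_\ell v=0$ imposes $N$ independent linear conditions on $B$. If $N>n_1+n_2-2$, the data that admit such vectors lie in a smooth image of a manifold of dimension less than $\dim\bbE$. If $D_1$ is singular, then $w=U_ia$ as above and any column $v$ of $V_i$ are such vectors. The case of $D_2$ is symmetric.

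Finally, each item is a first-order property of $B$ over $\bbR$. (By compactness, the finiteness in (a) just says that $X$ is locally constant on the set of KKT points.) By the Tarski-Seidenberg theorem, the set where some item fails is semialgebraic. A semialgebraic null set is contained in the zero set of a nonzero polynomial \cite[Chapter~2]{bcr}.
\end{proof}

\section{Convergence Analysis}\label{sec:cvg}
In this section $j$ is an integer and $s\in\{0,\frac12,1,\frac32,\dots\}$. Accumulation points are those of the sequence $\{P^{(s)}\}$, so they include those of $\{P^{(j)}\}$. By \eqref{eq:gain}, $f_s:=f(P^{(s)})$ is nondecreasing. We write
$$
f_*=\lim_{s\to\infty}f_s,\qquad e_j=f_*-f_j,\qquad d_j=f_{j+1}-f_j .
$$

\subsection{With arbitrary data}
The special role of two blocks is familiar from exact block coordinate descent \cite{grsc}. The summation argument below is the usual one based on the \L ojasiewicz inequality \cite{atbo,lizh}. We apply it to the gains $d_j$ and not to the step lengths, which is why no rank condition is needed in items (a) and (b).

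\begin{theorem}\label{thm:all}
Let $B$ be arbitrary, and consider any run of \eqref{eq:alg}.
\begin{enumerate}[{\rm (a)}]
\item For $s\ge\frac12$,
\begin{equation}\label{eq:res}
\rho_+(P^{(s)})^2\le\kappa\,(f_{s+1/2}-f_{s-1/2}).
\end{equation}
Hence every accumulation point is an NPDo point, and $\min_{1\le j\le J}\rho_+(P^{(j)})^2\le4\beta^2k^{3/2}/J$.
\item We have $\sum_s\rho_+(P^{(s)})<\infty$, and $G(P^{(s)})$ converges to a limit $G_*$. For some $\alpha>0$,
$$
\|G(P^{(j)})-G_*\|=O(j^{-\alpha}),\qquad e_j=O(j^{-1-2\alpha}).
$$
\item If $\scrH_1$ and $\scrH_2$ have rank $k$ at one accumulation point, then the entire sequence converges to that point.
\end{enumerate}
\end{theorem}

\begin{proof}
At $P^{(s)}$, one of the two factors has just been updated and the other is updated next. Apply the second inequality of \eqref{eq:both} to the former and the first to the latter. Their sum is \eqref{eq:res}. The rest of item (a) follows from the continuity of $\rho_+$ and from $0\le f\le k\beta$.

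For item (b), note that $f$ is analytic on the compact analytic manifold $\bbM$. The \L ojasiewicz gradient inequality \cite{loja}, applied on a finite cover of the level set $\{f=f_*\}$, gives $\theta\in(\frac12,1)$ and $C$ such that $|f(P)-f_*|^{2\theta}\le C\rho(P)^2$ whenever $f(P)$ is close to $f_*$. We use this at $P^{(j+1/2)}$, together with \eqref{eq:res} and $e_j\le(f_*-f_{j+1/2})+d_j$. The result is
$$
e_j^{2\theta}\le C'd_j\qquad\mbox{for all large $j$}.
$$
If some $e_j=0$, all later gains vanish and the estimates below are trivial. Otherwise, concavity of $x^{1-\theta}$ and convexity of $x^{1-2\theta}$ give
$$
\sqrt{d_j}\le\frac{\sqrt{C'}\,d_j}{e_j^\theta}\le\frac{\sqrt{C'}}{1-\theta}\big(e_j^{1-\theta}-e_{j+1}^{1-\theta}\big),
\qquad
e_{j+1}^{1-2\theta}-e_j^{1-2\theta}\ge\frac{2\theta-1}{C'} .
$$
With $\alpha=(1-\theta)/(2\theta-1)$, we get $e_j=O(j^{-1-2\alpha})$ and $\sum_{i\ge j}\sqrt{d_i}=O(j^{-\alpha})$. By \eqref{eq:gain}, each half-step of sweep $j$ changes $G$ by at most $\sqrt{d_j}$. This and \eqref{eq:res} prove item (b).

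For item (c), choose a ball about the accumulation point on which the smallest singular values of $\scrH_1$ and $\scrH_2$ are at least $\sigma>0$. By \eqref{eq:gain}, a half-step of sweep $j$ that starts in this ball has length at most $\sqrt{2d_j/\sigma}$. These bounds are summable. So the sequence cannot leave the ball once it is close enough to the center at a late enough time, and from then on it has finite length.
\end{proof}

\subsection{With generic data}
Given the limit $G_*$ of a run, let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the ranges of
$$
D_{1*}=\sum_\ell G_{*\ell}G_{*\ell}^{\HH},\qquad D_{2*}=\sum_\ell G_{*\ell}^{\HH}G_{*\ell}.
$$
Since $G_{*\ell}=\Pi_1G_{*\ell}\Pi_2$, only $U\Pi_1$ and $V\Pi_2$ contribute to $UG_{*\ell}V^{\HH}$.

\begin{theorem}\label{thm:generic}
Let $B$ be generic, take $m$ and $C_0$ from Theorem~\ref{thm:landscape}, and put $\mu=1/(1+C_0\kappa)$ and $q=\sqrt{1-\mu}<1$. Every run of \eqref{eq:alg} has the following properties. The constants in $O(\cdot)$ may depend on the run.
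\begin{enumerate}[{\rm (a)}]
\item $e_{j+1}\le q^2e_j$ for all large $j$. Moreover, for some index $a$,
$$
\rho_+(P^{(s)})+\|G(P^{(s)})-G_*\|+\|X(P^{(s)})-X^{[a]}\|=O(q^s).
$$
\item $U^{(j)}\Pi_1$ and $V^{(j)}\Pi_2$ converge, with error $O(q^j)$.
\item If $D_{1*}$ and $D_{2*}$ are nonsingular, then $P^{(j)}$ converges to an NPDo point with error $O(q^j)$. If they are not, no accumulation point is a local maximizer. The first case always occurs when $N\ge n_1+n_2-1$.
\item For every $\epsilon>0$, the number of $j\ge1$ with $\rho_+(P^{(j)})>\epsilon$ is at most
$$
\frac{12m}\mu\,\log\Big(1+\frac{2\kappa k\beta}{\epsilon^2}\Big).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta(y)=\min_a|y-c_a|$. By \eqref{eq:EB} and \eqref{eq:res}, $\delta(f_{j+1/2})\le C_0\kappa d_j$. Since $\delta$ is $1$-Lipschitz,
\begin{equation}\label{eq:key}
d_j\ge\mu\,\delta(f_j)\qquad\mbox{for all $j\ge0$}.
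\end{equation}
By Theorem~\ref{thm:all}(a), $f_*=c_a$ for some $a$. For large $j$ we thus have $\delta(f_j)=e_j$, and \eqref{eq:key} becomes $e_{j+1}\le q^2e_j$. Hence $d_j=O(q^{2j})$. The bounds on $\rho_+$ and $G$ follow from \eqref{eq:res} and \eqref{eq:gain}. The critical values are distinct, so for large $s$ the index that \eqref{eq:EB} assigns to $P^{(s)}$ must be $a$. This gives the bound on $X$ and proves item (a).

For item (b), let $\nu=\rank\Pi_1$. We may assume $\nu\ge1$. Write $E_j=U^{(j+1)}-U^{(j)}$ and $H_j=\scrH_1(P^{(j)})=U^{(j+1)}\Lambda^{(j)}$. By \eqref{eq:both},
$$
\|E_jH_j^{\HH}\|=\|E_j\Lambda^{(j)}\|\le\sqrt{\kappa d_j}=O(q^j).
$$
Put $\widetilde H_j=2\sum_\ell B_\ell V^{(j)}G_{*\ell}^{\HH}$. Then $\widetilde H_j=\widetilde H_j\Pi_1$, and $\widetilde H_j-H_j=O(q^j)$ by item (a). Every accumulation point of $\{\widetilde H_j\}$ equals $\scrH_1(P_*)$ for a KKT point $P_*$ with $G(P_*)=G_*$. By Theorem~\ref{thm:landscape}(b), it has rank $\nu$. So there is $\sigma>0$ with $\widetilde H_j^{\HH}\widetilde H_j\succeq\sigma^2\Pi_1$ for all large $j$, and
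$$
\sigma\|E_j\Pi_1\|\le\|E_j\widetilde H_j^{\HH}\|=O(q^j).
$$
Summing over $j$ proves the assertion for $U$. The same argument at $P^{(j+1/2)}$ proves it for $V$.

In the first case of item (c), $\Pi_1=\Pi_2=I_k$ and item (b) applies. In the second, every accumulation point is deficient. So item (c) follows from Theorem~\ref{thm:landscape}(c,d).

For item (d), let $\eta=\epsilon^2/(2\kappa)$. If $d_j>\eta$, then \eqref{eq:key} gives $\delta(y)+\eta\le3d_j/\mu$ for $y\in[f_j,f_{j+1}]$. This interval therefore contributes at least $\mu/3$ to
$$
\int_0^{k\beta}\frac{dy}{\delta(y)+\eta}\le\sum_{a=1}^m\int_0^{k\beta}\frac{dy}{|y-c_a|+\eta}\le2m\log\Big(1+\frac{k\beta}\eta\Big).
$$
So at most $(6m/\mu)\log(1+k\beta/\eta)$ gains exceed $\eta$. By \eqref{eq:res}, $\rho_+(P^{(j)})>\epsilon$ forces $d_{j-1}>\eta$ or $d_j>\eta$.
\end{proof}

\subsection{With almost every starting point}
The next proof follows the center-stable manifold method of \cite{leeetal}. What has to be checked is that the iteration map is nonsingular almost everywhere and is unstable at every limit that is not a local maximizer.

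\begin{theorem}\label{thm:ae}
Let $\bbF=\bbC$ and $N\ge n_1+n_2-1$. For almost every $B$ and, given $B$, almost every $P^{(0)}\in\bbM$, the run of \eqref{eq:alg} is unique and converges to a local maximizer of \eqref{eq:opt} with error $O(q^j)$.
\end{theorem}

\begin{proof}
Let $\Phi_1$ and $\Phi_2$ be the two half-step maps. Each is real analytic where the corresponding $\scrH_i$ has rank $k$. At a matrix $U\Lambda$ with $U\in\STM k{n_1}$ and $\Lambda\succ0$, the derivative of the polar factor has kernel $\{US:S=S^{\HH}\}$, the normal space of $\STM k{n_1}$ at $U$. If $2A_V^*A_VE$ is normal for a tangent vector $E$, then $A_VE=0$. Since $\Phi_1$ leaves $V$ unchanged, we conclude:
\begin{equation}\label{eq:nonsing}
\mbox{if $\scrH_1(P)=U\Lambda$, $\Lambda\succ0$, and $A_V$ is injective, then $D\Phi_1(P)$ is nonsingular.}
\end{equation}

We first show that $D\Phi_1$ is nonsingular almost everywhere. Fix $P$, and write $B=X+R$ with $X=X(P)$. Then $X$ and $R$ range independently over two complementary complex subspaces, the second defined by $U_i^{\HH}R_\ell V_i=0$ for all $i,\ell$. Almost every $X$ has $D_1\succ0$, and we fix such an $X$. The matrix
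$$
\scrH_1(P)=2UD_1+2\sum_\ell R_\ell VG_\ell^{\HH}
$$
is complex affine in $R$. So $\mathcal O=\{R:\det(U^{\HH}\scrH_1(P))\ne0\}$ is the complement of the zero set of a nonzero complex polynomial. It is connected and has full measure.

Let $[U_i,U_i^\perp]$ be unitary. Since $Nk_i\ge n_1$, there is an $(n_1-k_i)\times Nk_i$ matrix $W_i$ with orthonormal rows such that $W_i[G_{i1},\dots,G_{iN}]^{\HH}=0$. Choose $R$ with $[R_1V_i,\dots,R_NV_i]=U_i^\perp W_i$ for every $i$. For this $R$ we have $\scrH_1(P)=2UD_1$. Moreover, each $[B_1V_i,\dots,B_NV_i]$ has rank $n_1$, so $A_V$ is injective. By \eqref{eq:nonsing}, the Gram determinant of $D\Phi_1(P)$ is nonzero at this point of $\mathcal O$. It is real analytic on $\mathcal O$, hence nonzero almost everywhere.

The same argument applies to $\Phi_2$. By Fubini's theorem, for almost every $B$ each $\Phi_i$ is a local diffeomorphism on an open subset of $\bbM$ of full measure. Fix such a $B$ that is also generic. Preimages of null sets under $\Phi_1$ and $\Phi_2$ are then null. In particular, almost every run stays in these open sets and is the orbit of $\Phi=\Phi_2\circ\Phi_1$.

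By Theorem~\ref{thm:generic}(c), every run converges to an NPDo point $P_*$ with error $O(q^j)$. By Theorem~\ref{thm:landscape}(b,d), both multipliers at $P_*$ are positive definite and $A_V$ is injective, as is its counterpart for the second factor. So $\Phi(P_*)=P_*$, and by \eqref{eq:nonsing} $\Phi$ is a local diffeomorphism at $P_*$.

Suppose that $P_*$ is not a local maximizer. We show that the Hessian form $h$ of $f$ at $P_*$ takes a positive value. This is an instance of Feehan's theorem \cite{feehan}, and the argument is short. By the analytic splitting lemma, in suitable coordinates $f=f(P_*)+h_0(x)+g(y)$, where $h_0$ is a nondegenerate quadratic form and $g(y)=O(\|y\|^3)$ is analytic. By \eqref{eq:EB}, $|g|\le C\|\nabla g\|^2$ near $0$. If $g$ had a nonzero leading homogeneous part, of degree $d\ge3$, then along a suitable ray we would get $\lambda^d=O(\lambda^{2d-2})$ as $\lambda\to0^+$, which is false. So $g=0$, and $h_0$ takes a positive value.

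By \eqref{eq:key}, $f(\Phi(P))-f(P)\ge\mu|f(P)-f(P_*)|$ near $P_*$. Comparing terms of second order, with $J=D\Phi(P_*)$, gives
$$
h(Jz)-h(z)\ge\mu|h(z)|\qquad\mbox{for all tangent vectors $z$}.
$$
If $h(z)>0$, then $h(J^jz)\ge(1+\mu)^jh(z)$ for all $j$. So $J$ has an eigenvalue of modulus greater than $1$. By the center-stable manifold theorem \cite[Theorem~III.7]{shub}, $P_*$ has an open neighborhood such that the points whose forward orbits stay in it lie in a submanifold of positive codimension. Countably many of these neighborhoods cover all such points $P_*$. An orbit that converges to one of the points $P_*$ eventually stays in one of these neighborhoods. Its starting point therefore lies in a fixed countable union of iterated preimages of null sets.
\end{proof}

\subsection{Extensions}
The error bound \eqref{eq:EB} does not refer to an algorithm. For example, the analysis of the LOCG-accelerated method in \cite[Theorem~4.2]{lwy} assumes that $d_j\ge c\max\{\eta_1,\eta_2\}$ for a constant $c>0$, where
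$$
\eta_1=\|\scrH_1\|_{\tr}-\tr(U^{\HH}\scrH_1),\qquad\eta_2=\|\scrH_2\|_{\tr}-\tr(V^{\HH}\scrH_2)
$$
are evaluated at $P^{(j)}$. Here $\eta_1$ is the first term in \eqref{eq:gain}, so the proof of Lemma~\ref{lm:half} gives $\rho_+(P^{(j)})^2\le\kappa(\eta_1+\eta_2)\le2\kappa d_j/c$. For generic $B$, \eqref{eq:EB} then yields \eqref{eq:key} with another constant. Under the same assumption as in \cite{lwy}, the objective, the residual, and the approximations of the accelerated method therefore converge linearly for generic data, by the proof of Theorem~\ref{thm:generic}(a).

\section{Examples}\label{sec:egs}
The first example shows that Theorem~\ref{thm:landscape} cannot be proved by showing that $f$ is generically a Morse function, even at points of full rank.

\begin{example}\label{eg:nonisolated}
Let $\bbF=\bbR$, $N=1$, $n_1=n_2=k=t=3$. Let $B_1=U_0\Sigma V_0^{\T}$ be an SVD with distinct positive singular values, and put $\bar\sigma=\frac13\tr\Sigma$. Infinitely many unit vectors $x$ satisfy $x^{\T}\Sigma x=\bar\sigma$. On $x^\perp$ the form $\Sigma-\bar\sigma I$ has trace zero, so $x$ extends to an orthogonal matrix $Q$ such that all diagonal entries of $Q^{\T}\Sigma Q$ equal $\bar\sigma$. The pair $(U_0Q,V_0Q)$ satisfies \eqref{eq:KKT} with $\Lambda_1=\Lambda_2=2\bar\sigma Q^{\T}\Sigma Q\succ0$. Hence there are infinitely many NPDo points, even up to signs and permutations of columns. All those constructed here have the same approximation $\bar\sigma U_0V_0^{\T}$.
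\end{example}

The other examples mark the limits of the convergence theorems.

\begin{example}\label{eg:inactive}
The projectors in Theorem~\ref{thm:generic}(b) cannot be omitted. Let $t\ge2$, $k_t=1$, $N\le n_1-k$, and let $B$ be arbitrary. Take a maximizer $(U',V')$ of the problem with only the first $t-1$ blocks. It is an NPDo point by Lemma~\ref{lm:half}. Choose a unit vector $v$ orthogonal to the columns of $V'$, and a unit vector $u$ orthogonal to the columns of $U'$ and to $B_1v,\dots,B_Nv$. At both pairs $([U',\pm u],[V',v])$ we have $\scrH_1=[U'\Lambda_1',0]$ and $\scrH_2=[V'\Lambda_2',0]$ with $\Lambda_i'\succeq0$. The sequence that alternates between these pairs is a run.
\end{example}

\begin{example}\label{eg:nongeneric}
For special data the approximations need not converge. Let $N=1$, $n_1=n_2=k=t=2$, and
$$
B_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
V=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
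U_\pm=\diag(1,\pm1)V,\qquad w=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix}.
$$
At both pairs $(U_\pm,V)$ we have $G_1=\frac12I$ and $\scrH_1=\scrH_2=U_+ww^{\T}=U_-ww^{\T}=Vww^{\T}$. A run may alternate between them, and then $X_1$ alternates between $\frac12\diag(1,\pm1)$.
\end{example}

\begin{example}\label{eg:jacobi}
Theorem~\ref{thm:all}(a) fails for the Jacobi-type updating of \cite{lwy}, which computes both polar factors at $P^{(j)}$. Let $N=k=1$ and $B_1=I_2$, and take real unit vectors $u,v$ with $0<u^{\T}v<1$. The iteration alternates between $(u,v)$ and $(v,u)$, and neither pair is a KKT point.
\end{example}

\section{Concluding Remarks}\label{sec:concl}
With Gauss-Seidel-type updating, the NPDo approach needs no hypothesis to produce stationary accumulation points and convergent diagonal blocks. For generic data, the blocks, the approximations, and the parts of $U$ and $V$ that contribute to them converge linearly from every starting point. The proof rests on Theorem~\ref{thm:group}, which applies to any orthogonal representation of a compact Lie group and may be useful for other block diagonalization problems.

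Two questions remain open here. We have no explicit bound on the rate $q$, which depends on the data. We also have not proved Theorem~\ref{thm:ae} for real data or for $N<n_1+n_2-1$. For small $N$, a proof would have to show that runs with deficient limits are exceptional, although the iteration map is not smooth at such limits.

\end{document}
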